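\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lbig}{\mathbb{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eone}{\mathbf{e}_1}

\title{Proportional Distributed Optimization without Integral Action:\\ The Limits of Time-Varying Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent With constant gains, the consensus-based (proportional) method for distributed optimization has a steady-state error. With a fading gain it converges slowly. This tradeoff is the usual reason for adding an integral term. We study how far it can be improved by scheduling the gains, with no added state. The network is any fixed connected graph, the gains are bounded, the costs are strongly convex with gradients having $p$ bounded derivatives, and the error is measured at a deadline $T$. When all agents share a gradient gain and a consensus gain, the best worst-case error is $\Theta(1/T)$ if either gain is kept nonnegative. If both may change sign, the best error among schedules with bounded amplification is $\Theta(T^{-p})$, attained using the Laplacian spectrum. When agents have individual nonnegative gains, it is $T^{-\min\{p,2\}}$ up to a factor $\log^2T$. Finally, individual periodic gains with one negative edge weight at a time give exponential convergence, with the disagreement between the agents taking the place of the integrators.

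\medskip
\noindent\textbf{\textit{Keywords}}\\ Distributed optimization, Time-varying gains, Lower bounds, Networked systems
\end{abstract}

\section{Introduction}
\label{sec:intro}
In distributed optimization, the agents of a network minimize a sum of privately known costs by communicating with their neighbors. The simplest method has each agent descend its own gradient while being pulled toward its neighbors \cite{NO}. Droge, Kawashima and Egerstedt \cite{DKE} identify this method with proportional (P) control of the agreement constraint, and dual decomposition with integral (I) control. They observe that a constant gradient gain leaves a steady-state error and that a fading gain removes it only slowly. This motivates their proportional-integral (PI) method.

Adding states has become the standard remedy. PI dynamics \cite{WE,DKE} converge exponentially for smooth strongly convex costs \cite{KCM}, and recent work covers nonconvex local costs and unbalanced networks \cite{LAL}. Richardson--Romberg extrapolation cancels the leading bias of a related method by running two copies of it \cite{Mangold}. Less is known about what can be done without added states. The error under a constant step is analyzed in \cite{NO,YLY}. Jakoveti\'c, Xavier and Moura \cite{JXM} give a lower bound for power-law steps on costs that need not be strongly convex. Sundararajan, Van Scoy and Lessard \cite{SVL} show that, within a class of time-invariant first-order algorithms, one state vector per agent cannot solve the problem exactly. These results do not cover general time-varying gains.

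This paper determines what such gains can achieve. We use the proportional law exactly as it appears in \cite[Section 4]{DKE}, bound every gain by one, and measure the error at a deadline $T$. The costs are strongly convex and their gradients have $p$ bounded derivatives. Table \ref{tbl:rates} lists the results, which hold on every connected graph with at least two agents.

\begin{table}[h]
\centering
\caption{Best worst-case error of proportional control at time $T$. Constants depend on the graph and the class of costs. Stable schedules are defined in Section \ref{ssec:metrics}.}
\label{tbl:rates}
\smallskip
\begin{tabular}{|l|l|l|c|}
\hline
Gains & Restriction & Best error & Theorems\\
\hline
Common & at least one gain nonnegative & $\Theta(T^{-1})$ & \ref{th:kG}, \ref{th:kP}\\
Common & any signs, stable & $\Theta(T^{-p})$ & \ref{th:upper}, \ref{th:lower}\\
Individual & all gains nonnegative & $T^{-\min\{p,2\}}$, up to $\log^2T$ & \ref{th:positive}\\
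Individual & any signs & $e^{-\Theta(T)}$ & \ref{th:token}\\
\hline
\end{tabular}
\end{table}

For costs that are only twice differentiable, as in \cite{DKE}, a fading gain is therefore optimal in order among stable common schedules. For smoother costs it can be beaten, but only if the agents sometimes ascend their gradients \emph{and} sometimes repel one another. Each further derivative is then worth exactly one power of $T$. The last row shows that the impossibility result of \cite{SVL} does not extend to periodic individual gains.

The constructions draw on several earlier ideas. High-order compositions of flows are due to Suzuki \cite{Suzuki} and Yoshida \cite{Yoshida}. Interpolation on the spectrum of the network is the basis of finite-time consensus \cite{SH}. Oscillating inputs have been used to realize nonlocal saddle-point dynamics \cite{MGE}, and negative steps to make gradient descent-ascent converge \cite{SA}. Our periodic schedule is related to token methods \cite{Walkman} and to resolvent splittings with minimal memory \cite{MT}, which use additional stored variables or proximal evaluations. The sign restrictions recall the order barrier for splitting methods with positive coefficients \cite{Sheng,GK}. That barrier concerns the Taylor expansion of a fixed formula, whereas the bounds here apply to arbitrary measurable gains over the whole run.

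Section \ref{sec:prelim} gives the problem and the performance metrics. Common gains are treated in Sections \ref{sec:fixed} and \ref{sec:changing}, and individual gains in Sections \ref{sec:positive} and \ref{sec:token}. Section \ref{sec:conclusion} concludes and states what remains open.

\section{Preliminaries}
\label{sec:prelim}
This section specifies the costs, the network and the admissible gains. It ends with the two quantities by which a schedule is judged.

\subsection{Problem formulation}
A group of $N\ge2$ agents seeks the minimizer $x^*\in\R^n$ of $\sum_{i=1}^Nf_i(x)$, where agent $i$ knows only $f_i$. Fix $\kappa>1$ and an integer $p\ge1$.

\begin{assumption}
\label{as:cost}
Each $f_i$ is $p+1$ times continuously differentiable and satisfies
\[
I\preceq\nabla^2f_i\preceq\kappa I,\qquad |\nabla f_i(0)|\le1,\qquad \|D^qf_i\|\le1\quad(3\le q\le p+1).
\]
\end{assumption}

The set of such tuples $(f_1,\dots,f_N)$ is denoted by $\F_p$. Each has $|x^*|\le1$. Lower bounds are proved for $n=1$. They extend to any $n$ by adding half the squared norm of the remaining coordinates to each cost.

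\subsection{Networked systems with scheduled gains}
Agents communicate over a graph $\G(\V,\E)$, and $\N_i$ is the set of neighbors of agent $i$.

\begin{assumption}
\label{as:graph}
The graph $\G$ is fixed, undirected and connected.
\end{assumption}

Its Laplacian $L$ has distinct eigenvalues $0=\lambda_0<\lambda_1<\dots<\lambda_r$. The proportional law is
\begin{equation}
\dot x_i=-k_i(t)\nabla f_i(x_i)-\sum_{j\in\N_i}\alpha_{ij}(t)(x_i-x_j),\qquad x_i(0)=0.
\label{eq:individual}
\end{equation}
A \emph{schedule} is a choice of measurable gains $k_i,\alpha_{ij}$ with values in $[-1,1]$. It may depend on $\G,n,\kappa,p$ and the deadline, but not on the costs. When we describe a schedule, gains that are not mentioned are zero.

The gains are \emph{common} if $k_i=k_G$ and $\alpha_{ij}=k_P$ for all $i,j$. With $z=(x_1,\dots,x_N)$, $f(z)=\sum_if_i(x_i)$ and $\Lbig=L\otimes I_n$, the dynamics then become
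\begin{equation}
\dot z=-k_G(t)\nabla f(z)-k_P(t)\Lbig z.
\label{eq:common}
\end{equation}
Let $z^*=(x^*,\dots,x^*)$, and let $\Pi$ be the orthogonal projection onto the consensus subspace. Optimality of $x^*$ means that $\Pi\nabla f(z^*)=0$. We write $\eone$ for the first coordinate vector of $\R^N$. Throughout, $c,C>0$ and the constants in $O(\cdot)$ depend only on $\G,n,\kappa,p$, and may change from line to line.

\subsection{Performance metrics}
\label{ssec:metrics}
The \emph{error} at time $T$ is that of the worst agent,
\[
E(T)=\max_i|x_i(T)-x^*|.
\]
Negative gains can magnify disturbances. For common gains on $[0,T]$ we measure this by the \emph{amplification}
\begin{equation}
\Gamma=\sup\Bigl\{\exp\Bigl(-\int_s^t(hk_G+\lambda_jk_P)\Bigr):\ 0\le s\le t\le T,\ 1\le h\le\kappa,\ 0\le j\le r\Bigr\}.
\label{eq:Gamma}
\end{equation}
This is the largest factor by which a perturbation of the state can grow when the costs are quadratics with a common Hessian. Nonnegative gains have $\Gamma=1$. A common schedule is called \emph{stable} if $\Gamma\le2$. Any other constant greater than one would give the same results.

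\begin{remark}
\label{rem:deadline}
A common schedule cannot have error $O(t^{-q})$, $q>1$, at all times on all of $\F_p$. Indeed, take costs with $\nabla f_1(x^*)\ne0$. Then $\dot x_1=-k_G\nabla f_1(x^*)+O(E(t))$, so such an error bound forces $\int_0^tk_G$ to stay bounded. But for the identical costs $\frac12|x-x^*|^2$ the error is $|x^*|\exp(-\int_0^tk_G)$. This is why we measure the error at prescribed times.
\end{remark}

\section{Common gains of fixed sign}
\label{sec:fixed}
We first recall the rate of a fading gain. We then show that it cannot be improved as long as one of the two gains stays nonnegative, however smooth the costs are.

\subsection{The fading gain}
\label{ssec:fading}
Take $k_P=1$ and $k_G=2/(t+2)$. The following standard calculation gives $E(t)=O(1/t)$ on $\F_1$. By strong convexity,
\[
\tfrac{d}{dt}|z-z^*|\le k_G\bigl(|\nabla f(z^*)|-|z-z^*|\bigr),
\]
so $z$ is bounded. The mean error $m=\Pi(z-z^*)$ and the disagreement $d=(I-\Pi)z$ then satisfy
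\[
\tfrac{d}{dt}|d|\le-\lambda_1|d|+Ck_G,\qquad
\tfrac{d}{dt}|m|\le-k_G|m|+\kappa k_G|d|.
\]
The first inequality gives $|d|\le C/(t+2)$. The second then gives $\frac{d}{dt}((t+2)^2|m|)\le C$, so $|m|\le C/(t+2)$.

\subsection{Lower bounds}
In the next two theorems the costs are chosen before the gains and the deadline. The bounds thus apply also to adaptive gain rules, even those that know the costs.

\begin{theorem}
\label{th:kG}
Given Assumption \ref{as:graph}, there are quadratic costs in $\F_p$ such that $E(T)\ge c/(1+T)$ for every $T$ and all common gains with $k_G\ge0$.
\end{theorem}
\begin{proof}
Let $\delta=\kappa-1$ and $\xi_i=x_i+1/(2\kappa)$, and define
\[
f_1'(x_1)=\xi_1-\tfrac12\bigl(1-\tfrac1N\bigr),\qquad
f_i'(x_i)=\kappa\xi_i+\tfrac1{2N}\quad(i\ne1).
\]
These costs lie in $\F_p$, and the optimum is $\xi=0$. Let $m$ be the mean of the $\xi_i$, so that $E\ge|m|$. For $1\le j\le r$, let $\Pi_j$ be the spectral projection of $L$ for $\lambda_j$, and put
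\[
\zeta_j=\eone^T\Pi_j\xi,\qquad \omega_j=\eone^T\Pi_j\eone\ge0,\qquad d=\sum_{j=1}^r\zeta_j=\xi_1-m.
\]
With $\beta=N\kappa/\delta-1>0$, equation (\ref{eq:common}) gives
\[
\dot m=\frac{\delta}{N}k_G(d-\beta m),\qquad
\dot\zeta_j=-(\kappa k_G+\lambda_jk_P)\zeta_j+k_G\omega_j\Bigl(\delta(m+d)+\frac12\Bigr).
\]
Since $k_G\ge0$, this linear system has nonnegative off-diagonal coefficients and a nonnegative input, whatever the sign of $k_P$. It starts from $m>0$ and $\zeta_j=0$. Hence $m>0$ and $\zeta_j\ge0$ at all times. Using $\sum_j\omega_j=1-1/N\ge1/2$, we obtain
\[
\dot m\ge-\kappa k_Gm,\qquad \dot d\ge k_G\bigl(\tfrac14-\kappa d\bigr)-\lambda_rd.
\]

Consider the absolutely continuous function $V=m(1+8\kappa\min\{d,\beta m\})$. Almost everywhere on the set where $d\ge\beta m$, we have $\dot m\ge0$ and so $\dot V\ge0$. Where $d<\beta m$,
\[
\dot V\ge\kappa k_Gm(1-16\kappa d)-8\kappa\lambda_rmd.
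\]
If also $V\le1/(16\kappa\beta)$, the first term is nonnegative, because $d<\beta m\le\beta V$. Thus $\dot V\ge-CV^2$ almost everywhere on $\{V\le1/(16\kappa\beta)\}$, and therefore $1/V(T)\le C(1+T)$. Since $V\le m+8\kappa\beta m^2$, it follows that $m(T)\ge c/(1+T)$.
\end{proof}

When $k_G$ may change sign, we choose coordinates in which the gradient flow is a dilation. A ratio of two homogeneous quantities is then unaffected by $k_G$.

\begin{theorem}
\label{th:kP}
Given Assumption \ref{as:graph}, there are $C^\infty$ costs in $\F_p$ such that $E(T)\ge c/(1+T)$ for every $T$ and all common gains with $k_P\ge0$.
\end{theorem}
\begin{proof}
Choose a smooth $\theta$ with $\theta(0)=\theta'(0)=0$ such that $\theta''$ is nonnegative, has compact support, and equals one on $[0,1]$. Let $\phi(x)=x+\delta\theta(x)$, $h=(1+\kappa)/2$ and $a=1/\kappa$. Put $a_1=a$ and $a_i=0$ for $i\ne1$, and define
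\[
f_i'(x)=h\,\frac{\phi(x)-\phi(a_i)}{\phi'(x)}.
\]
The function $f_i''-h=-h(\phi-\phi(a_i))\phi''/(\phi')^2$ has compact support and is $O(\delta)$, together with its first $p-1$ derivatives. Also $f_i'(a_i)=0$. Fix $\delta>0$ so small that the costs lie in $\F_p$ and $\frac12\le\phi'\le2$.

The variables $u_i=\phi(x_i)-\phi(a_i)$ satisfy
\[
\dot u_i=-hk_Gu_i-k_P\phi'(x_i)\sum_{j\in\N_i}(x_i-x_j).
\]
Let $M=-\sum_iu_i$ and $U=\sum_i\max\{u_i,0\}$. Almost everywhere,
\begin{align*}
\dot M&=-hk_GM+k_P\sum_{\{i,j\}\in\E}\bigl(\phi'(x_i)-\phi'(x_j)\bigr)(x_i-x_j),\\
\dot U&=-hk_GU-k_P\sum_{\{i,j\}\in\E}\bigl(1_{u_i>0}\,\phi'(x_i)-1_{u_j>0}\,\phi'(x_j)\bigr)(x_i-x_j).
\end{align*}
Every edge contributes nonnegatively to $\dot M$, since $\phi$ is convex. As $M(0)=\phi(a)>0$, we have $M>0$ at all times.

An edge can contribute positively to $\dot U$ only if its endpoints can be named so that $u_i>0\ge u_j$ and $x_i<x_j$. This means $a_i<x_i<x_j\le a_j$, so $j=1$ and $0<x_i<x_1\le a$. Call such an edge \emph{active}, and write $\Delta=x_1-x_i$. It contributes at most $2k_P\Delta$ to $\dot U$ and exactly $\delta k_P\Delta^2$ to $\dot M$. The ratio $s=U/M$ therefore satisfies
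\begin{equation}
\dot s\le k_P\sum_{\text{active}}\frac{2\Delta-\delta s\Delta^2}{M}.
\label{eq:ratio}
\end{equation}

Suppose that $s\ge s_0=\max\{1,4/(\delta a)\}$. A term of (\ref{eq:ratio}) is positive only if $\Delta<a/2$. In that case
\[
3U\ge2U+M=\sum_l|u_l|\ge u_i-u_1\ge\tfrac12(a-\Delta)\ge\tfrac a4.
\]
Maximizing over $\Delta$ bounds the term by $1/(\delta sM)=1/(\delta U)\le12/(\delta a)$. So $\dot s\le C$ whenever $s\ge s_0$. Since $s(0)=0$, we get $s(T)\le C(1+T)$.

At $z^*$ we have $M=0$ and $U=U^*=(1-1/N)\phi(a)>0$. Both $M$ and $U$ are Lipschitz functions of $z$. Hence
\[
U^*-CE(T)\le U(T)=s(T)M(T)\le C(1+T)E(T),
\]
which proves the claim.
\end{proof}

\section{Common gains of changing sign}
\label{sec:changing}
Section \ref{sec:fixed} leaves only the possibility that both gains change sign. We develop a stable schedule of this kind with error $O(T^{-p})$, show that the exponent is optimal, and give an example.

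\subsection{The algorithm}
Fix $\sigma>0$, and define $b_0,\dots,b_r$ by the polynomial identity
\begin{equation}
\sum_{j=0}^rb_jy^j=\prod_{l=1}^r\frac{y-e^{-\sigma\lambda_l}}{1-e^{-\sigma\lambda_l}}.
\label{eq:interp}
\end{equation}
Then $\sum_jb_j=1$ and $\sum_jb_je^{-j\sigma\Lbig}=\Pi$. Introduce the vector fields
\[
X_j(z)=-b_je^{-j\sigma\Lbig}\nabla f\bigl(e^{j\sigma\Lbig}z\bigr),\qquad X=\sum_{j=0}^rX_j.
\]
The matrices $e^{j\sigma\Lbig}$ fix the consensus subspace pointwise, so
\begin{equation}
X(\Pi z)=-\Pi\nabla f(\Pi z),\qquad X(z^*)=0.
\label{eq:central}
\end{equation}
On that subspace, $X$ is thus the centralized gradient field.

For a small time $\tau$ of either sign, the flow of $X_j$ is produced exactly by three stages of (\ref{eq:common}):
\begin{enumerate}
\item[(1)] $k_P=-1$ for time $j\sigma$;
\item[(2)] $k_G=b_j\tau$ for unit time;
\item[(3)] $k_P=1$ for time $j\sigma$.
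\end{enumerate}

We combine these flows using the following result \cite{Suzuki,Yoshida}; see also \cite[Sections II.4--II.5]{HLW}. For every $p$ and $r$ there is a finite list of indices $j_l$ and real numbers $\gamma_l$, with $\sum_{l:j_l=j}\gamma_l=1$ for each $j$, that has this property. For any smooth fields $X_0,\dots,X_r$, the composition $S_\eta$ of the time-$\gamma_l\eta$ flows of the $X_{j_l}$ has the same Taylor expansion in $\eta$, through order $p$, as the time-$\eta$ flow of $\sum_jX_j$.

\emph{Cycle} number $k=0,1,\dots$ applies $S_{\eta_k}$ and then sets $k_P=1$ for unit time, where
\[
\eta_k=\frac{4p}{k+k_0}
\]
and $k_0$ is a large constant. All cycles have the same duration. To execute them, an agent needs a synchronized clock and the table of gains, which is computed from the eigenvalues of $L$. It stores and transmits only $x_i$.

\begin{theorem}
\label{th:upper}
Given Assumptions \ref{as:cost} and \ref{as:graph}, for every $T$ there is a stable common schedule with $E(T)\le C(1+T)^{-p}$ for all costs in $\F_p$.
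\end{theorem}
\begin{proof}
For $p=1$, use Section \ref{ssec:fading}. For $p\ge2$, run as many complete cycles as fit in $[0,T]$, and then set the gains to zero.

We first show that, for small $\eta>0$,
\begin{equation}
|S_\eta(z^*)-z^*|\le C\eta^{p+1}.
\label{eq:defect}
\end{equation}
Replace each $X_j$ by its Taylor polynomial of degree $p-1$ at $z^*$. Started from $z^*$, both compositions stay within $O(\eta)$ of $z^*$, where the fields differ by $O(\eta^p)$. The total flow time is $O(\eta)$, so by Gronwall's inequality the results differ by $O(\eta^{p+1})$. The polynomial fields have bounded coefficients, and their sum vanishes at $z^*$. Their composition therefore moves $z^*$ by $O(\eta^{p+1})$. This proves (\ref{eq:defect}).

Now let $|z-z^*|\le\sqrt N$. Since $p\ge2$, the Jacobians $DX_j$ are Lipschitz. Each factor of $S_\eta$ thus has Jacobian $I+\gamma_l\eta DX_{j_l}(z)+O(\eta^2)$, and
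\[
DS_\eta(z)=I+\eta DX(z)+O(\eta^2).
\]
Write $m=\Pi(z-z^*)$, $d=(I-\Pi)z$ and $W=|m|+|d|$. Integrating along the segment from $z^*$ to $z$, and using (\ref{eq:central}) and (\ref{eq:defect}), gives
\[
S_\eta(z)-z^*=m-\eta\Pi\nabla f(z^*+m)+d+O\bigl(\eta|d|+\eta^2W+\eta^{p+1}\bigr).
\]
The first two terms form a gradient step on the average cost. Their sum has norm at most $(1-\eta)|m|$ when $\eta\le1/\kappa$. The last stage of the cycle leaves the mean unchanged and multiplies the norm of the disagreement by at most $e^{-\lambda_1}$. For sufficiently large $k_0$ we conclude that
\begin{equation}
W_{k+1}\le(1-\eta_k/2)W_k+C\eta_k^{p+1}.
\label{eq:recursion}
\end{equation}
For large $k_0$ this also preserves the bound $W_k\le\sqrt N$, which holds initially, and all gains lie in $[-1,1]$.

Put $t=k+k_0$. If $W_k\le At^{-p}$ and the constant $A$ is large enough, then
\[
W_{k+1}\le At^{-p}(1-2p/t)+Ct^{-p-1}\le At^{-p}(1-p/t)\le A(t+1)^{-p}.
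\]
Induction gives the error bound.

It remains to check stability. Each repulsive stage is undone before the next begins, so the integral of $k_P$ over any interval is at least $-r\sigma$. Over cycle $k$ we have $\int k_G=\eta_k>0$ and $\int|k_G|\le C\eta_k$, so the integral of $k_G$ over any interval is at least $-C\eta_0$. Hence $\Gamma\le\exp(\lambda_rr\sigma+C\eta_0)$. Choosing first $\sigma$ small and then $k_0$ large gives $\Gamma\le2$.
\end{proof}

\subsection{Optimality of the exponent}
The matching lower bound changes one cost on a short interval near the optimum. The change moves the optimum, but the gradient flow passes through the interval with no net effect. The consensus term can register the change only while the agents nearly agree, and at those times it is weak.

\begin{theorem}
\label{th:lower}
Given Assumption \ref{as:graph}, for every $T\ge0$ and $\Gamma_0\ge1$ there are costs in $\F_p$ such that
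\[
E(T)\ge\frac{c}{\bigl(\Gamma_0(1+T)\bigr)^{p}}
\]
for all common gains with amplification $\Gamma\le\Gamma_0$.
\end{theorem}
\begin{proof}
Let $v$ be an eigenvector of $L$ with a positive eigenvalue, so that $\one^Tv=0$. Scale it and number the agents so that $v_1=\max_i|v_i|=\frac12$. Choose a smooth $\theta$ supported in $(-1,1)$ with $\theta(0)=0$ and $\theta'(0)=1$. For small constants $\delta,\varepsilon\in(0,1)$, put
\[
\ell=\frac{\varepsilon}{\Gamma_0(1+T)},\qquad \psi(x)=\delta\ell^{p+1}\theta(x/\ell),\qquad h=\frac{1+\kappa}2,
\]
and define
\[
f_1'(x)=\frac{h(x+\psi(x))+v_1}{1+\psi'(x)},\qquad f_i'(x)=hx+v_i\quad(i\ne1).
\]
The derivatives of $\psi$ through order $p+1$ are $O(\delta)$, uniformly in $\ell$. So $f_1'-(hx+v_1)$, which is supported in $[-\ell,\ell]$, is $O(\delta)$ together with its first $p$ derivatives. Fix $\delta$ so that the costs lie in $\F_p$ and $|\psi|\le\ell$. Since
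\[
\Bigl|\sum_if_i'(0)\Bigr|=\frac12\cdot\frac{\delta\ell^p}{1+\delta\ell^p},
\]
we have
\begin{equation}
|x^*|\ge\frac{\delta\ell^p}{4N\kappa}.
\label{eq:shift}
\end{equation}

In the coordinates $w=z+\psi(x_1)\eone$, equation (\ref{eq:common}) becomes
\[
\dot w=-k_G(hw+v)-k_PLw+k_PR,\qquad
R=\psi(x_1)L\eone-\psi'(x_1)(Lz)_1\eone.
\]
Write $w=\rho v+y$ with $y\perp v$. The subspace $v^\perp$ is invariant under $L$, and $y(0)=0$. Variation of constants and (\ref{eq:Gamma}) give
\[
|y(t)|\le\Gamma_0\int_0^t|R|.
\]

Suppose that $|y|\le\ell$ at some time. If $R\ne0$ at that time, then $|x_1|\le\ell$, so $|w_1|\le2\ell$ and $|\rho|=2|w_1-y_1|\le6\ell$. Thus $|z|\le C\ell$ and $|R|\le C\delta\ell^{p+1}$. As long as $|y|\le\ell$, it follows that
\[
|y(t)|\le C\Gamma_0T\delta\ell^{p+1}\le C\varepsilon\delta\ell^p,
\]
with $C$ independent of $\varepsilon$. For small $\varepsilon$ the right side is less than $\ell$, so by continuity the estimate holds on all of $[0,T]$.

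Finally, $\one^Tz=\one^Ty-\psi(x_1)$, so the mean of the states has magnitude at most $C\varepsilon\delta\ell^p$. For small $\varepsilon$ this is at most half of the bound in (\ref{eq:shift}). Hence $E(T)\ge\delta\ell^p/(8N\kappa)$.
\end{proof}

Theorems \ref{th:upper} and \ref{th:lower} give the rate $\Theta(T^{-p})$ for stable schedules. Theorem \ref{th:lower} also restricts unstable ones: exponentially small error on $\F_p$ would require exponentially large amplification.

\subsection{Example}
The line of three agents used in \cite{DKE} has Laplacian eigenvalues $0,1,3$. With $\sigma=\ln2$, equation (\ref{eq:interp}) gives
\[
(b_0,b_1,b_2)=\tfrac17(1,-10,16).
\]
For $p=2$ one may follow $X_0,X_1,X_2,X_1,X_0$ for times $\eta/2,\eta/2,\eta,\eta/2,\eta/2$. The agents ascend their gradients in the two stages belonging to $X_1$. The error at the ends of the cycles is $O(t^{-2})$ on $\F_2$. This $\sigma$ was chosen for its simple coefficients and gives bounded amplification. A smaller one gives $\Gamma\le2$.

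\section{Individual gains of fixed sign}
\label{sec:positive}
We now return to (\ref{eq:individual}), where each agent has its own gains. The agents can then take turns, which improves on a fading gain without any negative weight. However, the improvement stops at the second power of $T$. The upper bound below is Strang's symmetric composition \cite{Strang}, carried out over the network.

\begin{theorem}
\label{th:positive}
Given Assumption \ref{as:graph}, for every $T$ and every schedule with $k_i\ge0$ and $\alpha_{ij}\ge0$, there are costs in $\F_p$ such that
\[
E(T)\ge c(1+T)^{-\min\{p,2\}}.
\]
Conversely, for $T\ge2$ there are such schedules with $E(T)\le C/T$ on $\F_1$, and with $E(T)\le C(\log T/T)^2$ on $\F_2$.
\end{theorem}
\begin{proof}
Let $\varepsilon$ be the worst-case error of the schedule on $\F_p$, and let $h=(1+\kappa)/2$. We may assume $\varepsilon\le1/(2h)$. Put $K=\operatorname{diag}(k_i)$ and $(Az)_i=\sum_j\alpha_{ij}(x_i-x_j)$. Let $w$ solve the adjoint equation
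\[
\dot w=(hK+A^T)w,\qquad w(T)=\eone.
\]
Thus $w(t)^T$ is the first row of the transition matrix of $\dot z=-(hK+A)z$ from $t$ to $T$. The gains are nonnegative, so $w\ge0$, $\one^Tw\le1$ and $|\dot w|\le C$.

Define a measure $\nu$ on pairs $(i,t)$ by $d\nu=w_ik_i\,dt$. Since $A\one=0$, its mass is $|\nu|=(1-\one^Tw(0))/h$. For the identical costs $f_i'=hx-1$, the error of agent 1 is $\one^Tw(0)/h$. This is at most $\varepsilon$, and so
\begin{equation}
\frac1{2h}\le|\nu|\le\frac1h.
\label{eq:mass}
\end{equation}

Fix $v\in\R^N$ with $\one^Tv=0$ and $0<|v_i|\le\frac12$ for all $i$. Let
\[
\psi(x)=\sqrt{\ell^2+x^2}-\ell,
\]
where $\ell=1/(1+T)$ if $p=1$ and $\ell=1$ otherwise. For a small constant $\delta$, the costs
\[
f_i'(x)=hx+v_i-\delta\psi(x)
\]
lie in $\F_p$ and have $x^*=0$. The same holds with $\delta=0$. Let $x_i(t)$ be the trajectory for $\delta>0$. By variation of constants, the final states of agent 1 in the two problems differ by $\delta\int\psi(x_i)\,d\nu$. Hence
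\begin{equation}
\delta\int\psi(x_i)\,d\nu\le2\varepsilon.
\label{eq:response}
\end{equation}

We claim that $J=\int|x_i|\,d\nu\ge c/(1+T)$. The minimizers of the $f_i$ lie in $[-1,1]$, so the states remain in that interval. A direct calculation gives
\[
\frac{d}{dt}\sum_iw_ix_i^2=\sum_iw_ik_i\bigl(hx_i^2-2x_if_i'(x_i)\bigr)-\sum_{i,j}w_i\alpha_{ij}(x_i-x_j)^2.
\]
Since $z(0)=0$, the integral of the last sum is at most $CJ$. By the Cauchy--Schwarz inequality,
\begin{equation}
\int_0^T\sum_{i,j}w_i\alpha_{ij}|x_i-x_j|\,dt\le C\sqrt{TJ}.
\label{eq:pull}
\end{equation}

Let $\rho=\rho_0/(1+T)$. Take $\rho_0$ so small that, on $[-\rho,\rho]$, each $f_i'$ has the sign of $v_i$ and magnitude at least $|v_i|/2$. Let $\chi$ be the projection onto that interval. Almost everywhere,
\[
\frac{d}{dt}\bigl(w_i\chi(x_i)\bigr)=\dot w_i\chi(x_i)-w_i1_{|x_i|<\rho}\Bigl(k_if_i'(x_i)+\sum_j\alpha_{ij}(x_i-x_j)\Bigr).
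\]
Multiply by the sign of $v_i$, integrate, sum over $i$, and use (\ref{eq:pull}). The result is
\[
\nu\{|x_i|<\rho\}\le C\bigl(\rho(1+T)+\sqrt{TJ}\bigr).
\]
If $J<\rho/(4h)$, the left side is at least $1/(4h)$ by (\ref{eq:mass}) and Markov's inequality. The right side is then at most $C(\rho_0+\sqrt{\rho_0})$. This is impossible for a small constant $\rho_0$, which proves the claim.

The function $\psi$ is even and convex. Jensen's inequality and (\ref{eq:response}) now give
\[
2\varepsilon\ge\delta|\nu|\,\psi(J/|\nu|)\ge c(1+T)^{-\min\{p,2\}}.
\]

For the converse on $\F_1$, use the fading gain. On $\F_2$, let a cycle visit the agents in the order $1,\dots,N,N,\dots,1$. The visited agent first applies $k_i=\eta/2$ for unit time. It then stands still while all other agents use unit consensus weights for time $C\log(1/\eta)$. Since $\G$ is connected, this reduces their largest distance from $x_i$ by a factor $\eta^3$.

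If this copying were exact, the cycle would apply the symmetric composition of the flows of the fields $-\nabla f_i$ to the state of agent 1. That map has Lipschitz constant at most $e^{-N\eta}$. It has order two, so it moves $x^*$ by $O(\eta^3)$, by the argument for (\ref{eq:defect}). If $E_k$ is the error at the start of the cycle, inexact copying adds at most $C\eta^3(E_k+1)$. For small $\eta$ we therefore have
\[
E_{k+1}\le(1-\eta/2)E_k+C\eta^3.
\]
This is (\ref{eq:recursion}) with $p=2$. With $\eta_k=8/(k+k_0)$, the error after $k$ cycles is $O(k^{-2})$, and these cycles take time $O(k\log k)$.
\end{proof}

\section{Individual gains of changing sign}
\label{sec:token}
Neither of the preceding relaxations gives exponential convergence: not stable common gains of any sign, and not individual nonnegative gains. In this section we show that individual gains with one negative weight at a time do give it. We then explain the relation to PI control and return to the line network.

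\subsection{The algorithm}
Fix a spanning tree of $\G$ and a closed walk that traverses each of its edges twice. A token follows this walk repeatedly. The token carries no data and only indicates whose turn it is. There are two operations, each lasting unit time.
\begin{enumerate}
\item[(1)] \emph{Hold.} On its first visit in each period, agent $i$ sets $k_i=\eta$, and $\alpha_{ij}=\eta$ for its neighbors $j$ in the tree. This is the ordinary proportional law, executed by one agent.
\item[(2)] \emph{Pass.} To move the token from $i$ to $j$, set $\alpha_{ji}=1$ and $\alpha_{ij}=-1$. Then $\dot x_i=\dot x_j=x_i-x_j$, so the pass has the effect
\begin{equation}
(x_i,x_j)\longmapsto(2x_i-x_j,\ x_i).
\label{eq:pass}
\end{equation}
\end{enumerate}
The schedule has period $3N-2$. Its gradient gains are nonnegative and do not fade, and it uses no spectral information.

\begin{theorem}
\label{th:token}
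Given Assumption \ref{as:graph}, there is $\bar\eta>0$, depending only on $N$ and $\kappa$, such that the following holds for $0<\eta\le\bar\eta$ and all costs in $\F_1$. From every initial state, the system converges exponentially to a periodic orbit on which each agent's state equals $x^*$ throughout its hold.

Moreover, the best worst-case error on $\F_p$ over all schedules lies between $ce^{-CT}$ and $Ce^{-cT}$.
\end{theorem}
\begin{proof}
Orient the edges of the tree. Removing an edge $e$ leaves two components. Let $s_{ie}=1$ if agent $i$ lies in the component containing the tail of $e$, and $s_{ie}=-1$ otherwise. When the token is at $i$, use the coordinates
\begin{equation}
\xi=x_i,\qquad \mu_e=s_{ie}\bigl(x_i-x_{l(i,e)}\bigr),
\label{eq:coords}
\end{equation}
where $l(i,e)$ is the endpoint of $e$ farther from $i$ in the tree. Each agent other than $i$ is the far endpoint of exactly one edge, so this change of coordinates is invertible.

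A pass from $i$ to $j$ leaves $(\xi,\mu)$ unchanged. Indeed, by (\ref{eq:pass}) the new holder has the state of the old one. On the edge $\{i,j\}$, both factors defining $\mu_e$ change sign. On every other edge, the sign, the far endpoint and the state of that endpoint are unchanged.

During the hold of agent $i$,
\begin{equation}
\dot\xi=-\eta\bigl(\nabla f_i(\xi)+y_i\bigr),\qquad \dot\mu_e=s_{ie}\dot\xi,\qquad\text{where } y_i=\sum_{e\ni i}s_{ie}\mu_e.
\label{eq:hold}
\end{equation}
The map $\mu\mapsto y$ is an incidence matrix of the tree, so it is a bijection onto the vectors with $\sum_iy_i=0$. There is thus a unique $\mu^*$ with $y_i=-\nabla f_i(x^*)$ for all $i$. The point $(x^*,\mu^*)$ is fixed by every hold and every pass, and it defines the periodic orbit.

To prove convergence, note that
\begin{equation}
\sum_iy_i=0,\qquad \sum_is_{ie}y_i=2\mu_e.
\label{eq:sums}
\end{equation}
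The second identity holds because any edge other than $e$ has both endpoints on one side of $e$, so that its two contributions cancel. Let $H_i$ be the time average of $\nabla^2f_i(\xi)$ over the hold of agent $i$. Then $I\preceq H_i\preceq\kappa I$. By (\ref{eq:hold}) and (\ref{eq:sums}), the Jacobian of the map for one period is $I+\eta B+O(\eta^2)$, where
\[
B(\hat\xi,\hat\mu)=\Bigl(-\sum_iH_i\hat\xi,\ \ \Bigl(-2\hat\mu_e-\sum_is_{ie}H_i\hat\xi\Bigr)_e\Bigr).
\]
The constant in the remainder depends only on $N$ and $\kappa$, and not on the state.

Use the norm $\|(\hat\xi,\hat\mu)\|=2\kappa|\hat\xi|+\max_e|\hat\mu_e|$. For $\eta\le1/(N\kappa)$,
\begin{align*}
\|(I+\eta B)(\hat\xi,\hat\mu)\|
&\le2\kappa(1-N\eta)|\hat\xi|+(1-2\eta)\max_e|\hat\mu_e|+\eta N\kappa|\hat\xi|\\
&\le(1-\eta)\|(\hat\xi,\hat\mu)\|,
\end{align*}
where the last step uses $N\ge2$. For small $\eta$, the period map is therefore a global contraction with factor $1-\eta/2$. The flow within a period is Lipschitz, and the first statement follows.

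Given a deadline $T$, run this schedule with $\eta=\bar\eta$ for as many periods as fit in $[0,T/2]$. The states remain bounded, and the holder ends within $Ce^{-cT}$ of $x^*$. Then let the holder stand still while all others use unit consensus weights. This gives $E(T)\le Ce^{-cT}$.

For the lower bound, take $f_i'=x-1$ for all $i$. Under any schedule, $z-z^*$ solves a homogeneous linear equation with bounded coefficients. Hence $|z(T)-z^*|\ge e^{-CT}|z^*|$.
\end{proof}

\subsection{Connections to PI control}
The condition $\nabla f_i(x^*)+y_i=0$ that defines $\mu^*$ is the optimality condition for the agreement constraints on the spanning tree. Up to orientation and scaling, $\mu^*$ is thus the multiplier that the integrators of \cite{DKE} compute on that tree. The optimum and these multipliers together have $n+n(N-1)=nN$ components, exactly the dimension of the proportional system. Equation (\ref{eq:coords}) stores all of them in the existing states.

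The price is that gradients are used one at a time, and an agent is guaranteed to find $x^*$ in its state only during its own hold. For two agents and very long holds, the hold becomes a proximal step and (\ref{eq:pass}) a reflection, which recovers the Peaceman--Rachford iteration \cite{LM}.

\subsection{Example}
On the line of three agents, the token follows the walk $1,2,3,2,1$, and the period is $7$. With $g_i=\nabla f_i(x^*)$, the limiting orbit passes through the states in Table \ref{tbl:orbit}. In each row, the pull of the holder's neighbors cancels its gradient exactly. For instance, the pull on agent 2 in the second row is $-g_1-g_3=g_2$.

\begin{table}[h]
\centering
\caption{The limiting orbit of the periodic schedule on the line network.}
\label{tbl:orbit}
\smallskip
\begin{tabular}{|c|c|c|c|}
\hline
Holder & $x_1$ & $x_2$ & $x_3$\\
\hline
1 & $x^*$ & $x^*+g_1$ & $x^*-g_3$\\
2 & $x^*-g_1$ & $x^*$ & $x^*-g_3$\\
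3 & $x^*-g_1$ & $x^*+g_3$ & $x^*$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}
We have determined how accurate proportional distributed optimization can be at a deadline, for bounded gains and smooth strongly convex costs. With common gains, improving on the order $1/T$ of a fading gain requires both gains to take negative values. The best stable schedules then have error $\Theta(T^{-p})$, so they cannot match the exponential rate of PI control on any of the classes $\F_p$. Individual nonnegative gains cannot improve on the order $T^{-2}$. Individual periodic gains with a negative edge weight converge exponentially, with no integrator state.

We have not closed the factor $\log^2T$ in Theorem \ref{th:positive}, nor determined the best common schedule when the amplification may grow with $T$. We have also not optimized the dependence of the constants on the network, which would be needed for a practical comparison with PI control.

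\end{document}
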